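\documentclass[11pt,leqno]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\epsilon}
\def\PP{\mathcal{P}}
\def\MM{\mathcal{M}}

\begin{document}

\title{Counting Local Maxima in\\ Linear Regression with Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Numerical examples show that the profile log-likelihood for linear regression with an unknown log-concave error density can be multimodal. We ask whether the extra modes disappear in large samples. In the mean they do not. For $q$ regression parameters, Gaussian covariates and a class of smooth error densities including the Gaussian, the expected number of local maxima is at least $2^{q-1}-o(1)$, and for $q=2$ it stays bounded. The cause is that the profile log-likelihood is convex between its kinks, with curvature asymptotically at least as large as the Fisher information. All local maximizers are nevertheless asymptotically equivalent.
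\end{abstract}

\textbf{AMS subject classifications:} \ 62G05, 62G20, 62J05, 60G55.

%=====================
\section{Introduction}
%=====================

\cite{DSS2011} estimate the coefficients of a linear model jointly with a log-concave error density by maximum likelihood. The resulting profile log-likelihood can have several local maxima, which led \cite{DSS2013} to maximize it by stochastic search. This paper asks how many local maxima there are when the model is correct and the sample is large. We know of no earlier result on this beyond numerical examples.

One might expect a single maximum, as happens under regularity conditions for smooth empirical risks; see \cite{Mei2018}, and \cite{MS2026} for related results in high dimensions. The classical exception is the Cauchy location likelihood. There the number of false maxima is asymptotically Poisson with mean $1/\pi$ \citep{Reeds1985}, and they are caused by outliers. We find extra maxima of a different kind. They occur even for Gaussian errors, they lie very close to the global maximum, and their mean number is at least exponential in the dimension. Like \cite{MBB2020} and \cite{AMS2025}, we count by a Kac--Rice formula, conditioning a Gaussian design on the likelihood equations. Those papers treat fixed smooth losses, whereas here the loss is estimated and the maxima are corners. Section~\ref{sec:Profile} identifies these corners, section~\ref{sec:Counting} states the main results, and section~\ref{sec:Proofs} contains the proofs.

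%=====================================
\section{The profile log-likelihood}
\label{sec:Profile}
%=====================================

Fix $p\ge 1$ and put $q:=p+1$. We observe
$$
	Y_i \ = \ \alpha+\beta^\top z_i+\eps_i, \qquad 1\le i\le n,
$$
and assume the following throughout.\\[1ex]
(D.1) \ The matrix $Z=[z_1,\ldots,z_n]^\top\in\R^{n\times p}$ has independent standard Gaussian entries.\\[1ex]
(D.2) \ The errors are i.i.d.\ and independent of $Z$. They have mean zero and density $f=e^\psi$, where $\psi\in C^2(\R)$ and $\kappa\le-\psi''\le1/\kappa$ for some $\kappa\in(0,1]$.\\[1ex]
Any nondegenerate Gaussian design reduces to (D.1) by a linear change of parameters. We write $F$ for the error distribution and its distribution function, and $i_f:=\int\psi'^2f=-\int\psi''f$ for the Fisher information. The profile log-likelihood of \cite{DSS2013} is
$$
	L_n(\eta,b) \ := \ \max_{\phi\in\Phi_o}\sum_{i=1}^n\phi(Y_i-\eta-b^\top z_i),
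	\qquad (\eta,b)\in\R\times\R^p,
$$
where $\Phi_o$ is the set of concave log-densities with mean zero.

\paragraph{Rank scores.}
For a nonconstant vector $r\in\R^n$, let $\hat f_r=\exp\hat\phi_r$ be the log-concave maximum likelihood estimator, with no constraint on the mean, and let $\hat F_r$ be its distribution function. Put
$$
	\Lambda(r):=\sum_{i=1}^n\hat\phi_r(r_i),\qquad r(b):=Y-Zb,\qquad \ell_n(b):=\Lambda(r(b)).
$$
The density-quantile function $J_r:=\hat f_r\circ\hat F_r^{-1}$ \citep{Parzen1979} is positive, concave and piecewise linear on $[0,1]$, with derivative $\hat\phi_r'\circ\hat F_r^{-1}$. Define scores
$$
	a_k(r) \ := \ n(J_{k-1}-J_k), \qquad 1\le k\le n,
$$
where $J_k:=J_r(k/n)$ for $0<k<n$ and $J_0:=J_n:=0$. They are nondecreasing in $k$ and sum to zero. With $r_{(1)}\le\cdots\le r_{(n)}$ denoting the ordered components of $r$, the function
$$
	D(b'\,|\,b) \ := \ \sum_{k=1}^n a_k(r(b))\,r(b')_{(k)}
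$$
is therefore a rank dispersion in the sense of \cite{Jaeckel1972}. It is nonnegative, convex and piecewise linear in $b'$.

\paragraph{Cells and vertices.}
The hyperplanes $\{b:r_i(b)=r_j(b)\}$ divide $\R^p$ into cells. Almost surely their \emph{vertices} are the points $b$ for which $r(b)$ takes exactly $n-p$ different values.

\begin{Theorem}
\label{thm:Vertices}
For $n>q$ the following statements hold almost surely.

\noindent\textbf{(a)} \ The function $\ell_n$ is convex on each closed cell, and
\begin{equation}
\label{eq:Ascent}
	\ell_n(b')-\ell_n(b) \ \ge \ D(b\,|\,b)-D(b'\,|\,b)\quad\text{for all }b,b'.
\end{equation}

\noindent\textbf{(b)} \ A point $b$ is a local maximizer of $\ell_n$ if and only if it is a vertex and minimizes $D(\cdot\,|\,b)$. All local maxima are strict.

\noindent\textbf{(c)} \ The local maximizers of $L_n$ are the points $(\bar Y-b^\top\bar z,\,b)$ with $b$ a local maximizer of $\ell_n$.
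\end{Theorem}

%===============================================
\section{Number and location of local maxima}
\label{sec:Counting}
%===============================================

Let $\MM_n$ be the set of local maximizers of $\ell_n$. By Theorem~\ref{thm:Vertices}, $N_n:=\#\MM_n$ is also the number of local maxima of $L_n$, and $N_n\le n^{2p}$. Limits refer to $n\to\infty$. Our main result is the following.

\begin{Theorem}
\label{thm:Count}
\textbf{(a)} \ For every $q\ge2$,
$$
	\liminf\,\Ex N_n \ \ge \ 2^{q-1}.
$$
\textbf{(b)} \ For $q=2$, \ $\limsup\,\Ex N_n<\infty$.
\end{Theorem}

This is a statement about means. We have not shown that $\Pr(N_n\ge2)$ stays away from zero, which would follow from uniform integrability of $N_n$. Nor do we have a version of (b) for $q>2$. The proof of (a) ignores the convexity created when a knot of $\hat\phi_r$ passes from one residual to another, so the base $2$ is probably not optimal.

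\paragraph{Observed information.}
In regular semiparametric models, second difference quotients of the profile log-likelihood with steps of order $n^{-1/2}$ estimate \emph{minus} $n$ times the efficient information \citep{MV1999}. Here the actual second derivative has the opposite sign and is at least as large.

\begin{Theorem}
\label{thm:Hessian}
Almost surely $\ell_n$ has a second order Taylor expansion at $\beta$, and its Hessian satisfies
$$
	\lambda_{\min}\bigl(n^{-1}\nabla^2\ell_n(\beta)\bigr) \ \ge \ i_f-o_p(1).
$$
\end{Theorem}

The curvature arises because each knot of $\hat\phi_r$ is carried along by the residual at which it sits. It also explains the number $2$. Let $p=1$. On a large scale $\ell_n'$ falls at rate $ni_f$, but between vertices it rises at least at this rate. Its downward jumps must therefore cover a typical level at least twice on average.

\paragraph{Location.}
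Let $\tilde\beta_n$ be the oracle estimator which knows $f$ and $\alpha$, that is, the maximizer of $b\mapsto\sum_i\psi(Y_i-\alpha-b^\top z_i)$. By standard theory, $n^{1/2}(\tilde\beta_n-\beta)$ converges in law to $\mathcal N_p(0,i_f^{-1}I_p)$.

\begin{Theorem}
\label{thm:Location}
$\displaystyle\max_{b\in\MM_n}\,n^{1/2}\|b-\tilde\beta_n\| \ = \ O_p(n^{-0.003})$.
\end{Theorem}

The exponent has not been optimized. \cite{DSS2013} conjectured the rate $n^{-1/2}$ for the global maximizer. Under (D.1--2), every local maximizer has this rate and is efficient.

\paragraph{Local search.}
Start from any $b^{(0)}$, let $b^{(m+1)}$ be a vertex minimizing $D(\cdot\,|\,b^{(m)})$, and stop once $b^{(m)}$ is itself such a vertex. By \eqref{eq:Ascent}, each step after the first increases $\ell_n$ strictly. So the iteration ends after finitely many steps at a point of $\MM_n$, and Theorem~\ref{thm:Location} applies to it. In the present setting, then, first order efficiency does not require a global search. \cite{FKXS2024} obtain efficiency from a different alternating scheme, which is also based on the density-quantile function but uses kernel smoothing and sample splitting.

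%=================
\section{Proofs}
\label{sec:Proofs}
%=================

By equivariance we take $\alpha=0$ and $\beta=0$. Let $F_r$ be the empirical distribution function of a nonconstant $r\in\R^n$. We use the following facts from \citet[section~2]{DR2009} and, for samples with ties, \citet[Theorems~2.2 and~2.7, Remarks~2.3, 2.8 and~2.10]{DSS2011}.\\[1ex]
(F.1) \ The function $\hat\phi_r$ is unique, piecewise linear on $[r_{(1)},r_{(n)}]$ and $-\infty$ elsewhere. Its interior kinks, called \emph{knots}, are components of $r$. Let $\nu_r$ be the measure whose mass $w_r(x)$ at a knot $x$ is the drop in slope there.\\[1ex]
(F.2) \ The function $G_r(x):=\int_{-\infty}^x(F_r-\hat F_r)$ is nonnegative. It vanishes at the knots and for $x\ge r_{(n)}$. At a knot, $F_r(x-)\le\hat F_r(x)\le F_r(x)$.\\[1ex]
(F.3) \ For concave $\phi$ we have $\int\phi\,dF_r\le\int\phi\,d\hat F_r$, with equality for $\phi=\hat\phi_r$ and for affine $\phi$. Moreover, $\Lambda(r)\ge\sum_i\phi(r_i)+n-n\int e^\phi$.\\[1ex]
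Consider all vectors obtained by assigning the scores $a_k(r)$ to the components of $r$ according to their ranks, with ties broken in any way. Let $\Pi(r)$ be their convex hull. The first lemma rests on a quantile form of the duality between likelihood and entropy; compare \cite{KM2010}.

\begin{Lemma}
\label{lem:Convex}
On the set of nonconstant vectors with $r_1\le\cdots\le r_n$, the map $a=(a_k)_{k=1}^n$ is continuous, $a(r)^\top r=n$, and $\Lambda$ is convex with subgradient $-a(r)$ at $r$. For every nonconstant $r$,
\begin{equation}
\label{eq:Derivative}
	\Lambda(r+v) \ = \ \Lambda(r)-\max_{s\in\Pi(r)}s^\top v+o(\|v\|)\quad\text{as }v\to0.
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof]
Let $r$ be ordered and $B(u):=\int_0^u(\hat F_r^{-1}-F_r^{-1})$. An integrated quantile function is the Legendre transform of the integrated distribution function. So (F.2) gives $B\ge0$, with equality at $0$, at $1$ and at the kinks of $J_r$. Also $B'(0+)=B'(1-)=0$. For concave, piecewise linear $J$, two integrations by parts yield
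\begin{equation}
\label{eq:Dual}
	\sum_{k=1}^{n-1}J(k/n)(r_{k+1}-r_k)-\int_0^1\frac{J}{J_r}
	\ = \ \int B\,d(-J') \ \ge \ 0,
\end{equation}
with equality for $J=J_r$. Summation by parts now gives $a(r)^\top r=n$ and $a(r)^\top\tilde r\ge n\int J_r/J_{\tilde r}$ for ordered $\tilde r$. By (F.3), $\Lambda(r)=n\int\log J_r$. With $\chi(x):=x-1-\log x\ge0$ we obtain
\begin{equation}
\label{eq:Subgradient}
	\Lambda(\tilde r)-\Lambda(r)+a(r)^\top(\tilde r-r) \ \ge \ n\int_0^1\chi(J_r/J_{\tilde r}).
\end{equation}
This proves convexity. The case of equality in \eqref{eq:Dual} and concavity imply
\begin{equation}
\label{eq:Crude}
	\max J_r \ \le \ n\big/\max_k(r_{k+1}-r_k),
\end{equation}
so $a$ is locally bounded. Add \eqref{eq:Subgradient} to its version with $r$ and $\tilde r$ interchanged. This shows that $J_{\tilde r}\to J_r$ in measure as $\tilde r\to r$, and hence pointwise on $(0,1)$ by concavity. Thus $a$ is continuous, and $-a$ is the derivative of $\Lambda$ on the ordered vectors. The rearrangement inequality gives \eqref{eq:Derivative}.
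\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Vertices}]
Part (a) follows from Lemma~\ref{lem:Convex}.

For a partition $\PP$ of $\{1,\ldots,n\}$ into $n-m$ blocks, let $V_\PP$ be the space of vectors which are constant on each block. If $m>p$, then almost surely no $r(b)$ lies in $V_\PP$. Suppose that the ties at a local maximizer $b$ form a partition with $m<p$. For small $d$ with $Zd\in V_\PP$, the map $d\mapsto\ell_n(b+d)$ is convex and maximal at $0$, hence constant. By \eqref{eq:Subgradient}, $J_{r(b+d)}=J_{r(b)}$, so the two fitted densities are translates of each other. In particular, the smallest residual minus the mean residual does not depend on $d$. If $r_i(b)$ is smallest, this means that
$$
	Z^\top(e_i-n^{-1}\mathbf 1) \ \in \ Z^\top V_\PP^\perp,
$$
where $e_i$ is the $i$-th unit vector. But $e_i-n^{-1}\mathbf 1\notin V_\PP^\perp$, and $Z^\top$ is almost surely injective on any fixed space of dimension $m+1\le p$. So all local maximizers are vertices.

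Now let $m=p$, and let the columns of $U\in\R^{n\times p}$ be an orthonormal basis of $V_\PP^\perp$. The vertex $b$ belonging to $\PP$ and its residual vector $r$ are given by the change of variables
\begin{equation}
\label{eq:Change}
	\eps=r+Zb,\qquad (r,b)\in V_\PP\times\R^p,\qquad d\eps=|\det(U^\top Z)|\,dr\,db.
\end{equation}
Hence $(r,Z)$ has a Lebesgue density. Write $\Pi(r)=\bar s+U\Pi_0$ with $\bar s\in V_\PP$ and $\Pi_0\subset\R^p$. Here $\bar s\ne0$ because $\bar s^\top r=n$. For fixed $r$, the vector $Z^\top\bar s$ is nondegenerate Gaussian and independent of $Z^\top U$. So almost surely $0$ is not a boundary point of the convex set $Z^\top\Pi(r)$. By \eqref{eq:Derivative}, $b$ is a strict local maximizer if $0$ is an interior point, and it is not a local maximizer if $0\notin Z^\top\Pi(r)$. Since $-Z^\top\Pi(r)$ is the subdifferential of $D(\cdot\,|\,b)$ at $b$, this proves (b).

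By (F.1) and (F.3), $L_n(\eta,b)\le\ell_n(b)$, with equality exactly for $\eta=\bar Y-b^\top\bar z$. For (c) it remains to exclude local maxima with any other $\eta$. Let $\phi_0$ be an optimal log-density with mean $\eta$ for the sample $r(b)$. Approximating $\hat\phi_{r(b)}$, choose a real-valued concave log-density $\phi_1$ with strictly larger likelihood. By H\"older's inequality, the normalized version of $(1-t)\phi_0+t\phi_1$ also has strictly larger likelihood than $\phi_0$ for $0<t<1$. Its mean tends to $\eta$ as $t\downarrow0$ by dominated convergence. So $(\eta,b)$ is not a local maximizer.
\end{proof}

The results of section~\ref{sec:Counting} require five more lemmas. The first quantifies the effect of moving knots.

\begin{Lemma}
\label{lem:Curvature}
Let $v_k=0$ unless $r_k$ is a knot which is not tied with another component, and let $w_k:=w_r(r_k)$. Then
\begin{multline*}
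	\liminf_{t\to0}\frac{\Lambda(r+tv)+\Lambda(r-tv)-2\Lambda(r)}{nt^2}\\
	\ge \ \sum_kw_k\hat f_r(r_k)v_k^2-\int\Bigl(\sum_kw_kv_k1\{x>r_k\}\Bigr)^2\hat f_r(x)\,dx.
\end{multline*}
\end{Lemma}

\begin{proof}[\bf Proof]
Put $\delta_t(x):=\sum_kw_k\{(x-r_k)^+-(x-r_k-tv_k)^+\}$. For small $|t|$, the function $\phi_t:=\hat\phi_r+\delta_t$ is concave. No observation passes a knot, so $\sum_i\phi_t(r_i+tv_i)$ is affine in $t$. Moreover,
$$
	\int e^{\phi_t} \ = \ 1+\sum_kw_k\int_0^{tv_k}\bigl(1-\hat F_r(r_k+y)\bigr)\,dy
	+\frac12\int\delta_t^2\hat f_r+O(|t|^3),
$$
and $\delta_t(x)/t\to\sum_kw_kv_k1\{x>r_k\}$ boundedly almost everywhere. Now apply the last inequality in (F.3) to $\phi_{\pm t}$ and $r\pm tv$.
\end{proof}

From now on $n$ is sufficiently large, and $c,C$ denote positive constants. A sequence is \emph{negligible} if it is $O(n^{-m})$ for every $m$. Since $N_n\le n^{2p}$, events of negligible probability contribute $o(1)$ to $\Ex N_n$. Call $r\in\R^n$ \emph{regular} if
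$$
	\max_i|r_i|\le\log n,\qquad
	\bigl\|\sqrt{F_r}-\sqrt F\bigr\|_\infty\vee\bigl\|\sqrt{1-F_r}-\sqrt{1-F}\bigr\|_\infty\le n^{-0.49}.
$$
Call it \emph{very regular} if this holds with both bounds halved. An i.i.d.\ sample from $f$ is very regular except with negligible probability. This follows from the sub-Gaussian tails of $f$ and from Chernoff's bound $2e^{-nt^2}$ for a deviation of size $t$ in either square root, applied at the points $F^{-1}(k/n)$. A very regular vector stays regular if at most $n^{0.01}$ components are changed within $[-\log n,\log n]$, or if all components move by at most $n^{-0.99}$.

\begin{Lemma}
\label{lem:Regular}
Let $h:=n^{-0.05}$ and $A_n:=\{f\ge n^{-0.09}\}$. The following statements hold uniformly over regular $r$ and over all $f$ satisfying (D.2) with a given $\kappa$.

\noindent\textbf{(a)} \ Within distance $h$ of $A_n$ we have $\hat\phi_r=\psi+O(h^2)$ and $\hat\phi_r'(\cdot\pm)=\psi'+O(h)$. On $A_n$, the masses $w_r$ and the lengths of intervals without knots are $O(h)$. If $r_{(k)}\in A_n$, then $a_k(r)=-\psi'(r_{(k)})+O(h)$.

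\noindent\textbf{(b)} \ Every $s\in\Pi(r)$ satisfies $\max_i|s_i|\le n^{0.04}$ and $\|s+\psi'(r)\|^2=O(n^{0.99})$, where $\psi'$ acts componentwise.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $r$ be ordered. By \eqref{eq:Crude}, $\hat\phi_r\le2\log n$. Hence $\delta:=\max(\hat\phi_r-\psi,-\log n)$ has total variation $O(\log^2n)$. Jensen's inequality gives $\int\delta\,dF\le1/n$, so by (F.3),
$$
	\int(\hat\phi_r-\psi)\,d\hat F_r \ \le \ \int\delta\,dF_r \ \le \ Cn^{-0.49}\log^2n.
$$
By Pinsker's inequality, $\int|\hat f_r-f|\le n^{-0.24}$. Within distance $10h$ of $A_n$ we have $f\ge n^{-0.09}/2$, so there every interval of length $h$ contains a point with $|\hat f_r/f-1|\le2h^2$. Comparing the slopes of the concave function $\hat\phi_r$ with secants through such points gives the first assertion of (a). The second follows because $\psi'$ is continuous and $\psi''\le-\kappa$. For the third, $-a_k(r)$ is the mean of $\hat\phi_r'\circ\hat F_r^{-1}$ over $[(k-1)/n,k/n]$, and on that interval $|\hat F_r^{-1}-r_k|=O(n^{-0.15})$.

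For (b), put $\lambda:=\log^3n$ and $E(u):=(J_r(u)-\lambda u)^+$. This function is positive and concave on some interval $[0,v)$ and zero elsewhere. Here $v=o(1)$, since $\max J_r=O(1)$ by (a). Let $M:=\max E$. Apply \eqref{eq:Dual} to $J_r$ and to the concave function $J_r-E$, and subtract:
$$
	\sum_kE(k/n)(r_{k+1}-r_k) \ \le \ \int_0^v\frac E{J_r}
	\ \le \ \int_0^1\min\Bigl(1,\frac M{\lambda u}\Bigr)\,du
	\ \le \ \frac1n+\frac M{\log^2n}.
$$
Suppose that $v\ge n^{-0.97}$. By regularity, $\log F$ increases by $\log3+o(1)$ between $F_r^{-1}(v/4)$ and $F_r^{-1}(3v/4)$. Also $f/F\le C\log n$ on $[-\log n,\infty)$, and $E\ge M/4$ on $[v/4,3v/4]$. So the left hand side is at least $cM/\log n$. This gives $M\le C\log n/n$ and $nJ_r(1/n)\le2\lambda$.

If $v<n^{-0.97}$, concavity gives $J_r\le J_r(v)/(1-v)\le2\lambda v$ on $[0,v]$, whence $nJ_r(1/n)\le2\lambda n^{0.03}$. In both cases $-a_1(r)\le n^{0.04}$, and symmetrically $a_n(r)\le n^{0.04}$. Finally, only $O(n^{0.91})$ components of $r$ lie outside $A_n$, so $\|s+\psi'(r)\|^2=O(nh^2+n^{0.91+0.08})$.
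\end{proof}

The next lemma shows that distant observations have practically no influence on the fit. Its proof is a cutoff argument of Caccioppoli type.

\begin{Lemma}
\label{lem:Local}
Let $B,B'$ be fixed compact intervals with $B$ in the interior of $B'$. Uniformly over regular $r,\tilde r$ with $F_r=F_{\tilde r}$ on $B'$, the suprema over $B$ of $|\hat\phi_r-\hat\phi_{\tilde r}|$ and $|\hat F_r-\hat F_{\tilde r}|$ are negligible.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $\delta:=\hat\phi_r-\hat\phi_{\tilde r}$ and $u:=G_{\tilde r}-G_r$. On $B'$ we have $u'=\hat F_r-\hat F_{\tilde r}$ and $u''=\rho\delta$ with $c\le\rho\le C$. By (F.2), $u\ge0$ at the knots of $\hat\phi_r$ and $u\le0$ at those of $\hat\phi_{\tilde r}$. This has two consequences.

First, by Lemma~\ref{lem:Regular}~(a) and Rolle's theorem, both $u$ and $u'$ have a zero in every subinterval of $B'$ of length $Ch$. Hence
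$$
	\|u\|_{L^2(B')}+\|u'\|_{L^2(B')} \ \le \ Ch\|\delta\|_{L^2(B')}.
$$
Second, let $\zeta\ge0$ be smooth, supported in $B'$ and equal to $1$ on $B$. Then
$$
	\int(\zeta u)''\delta \ = \ \int\zeta u\,d(\nu_{\tilde r}-\nu_r) \ \le \ 0.
$$
Together these give
$$
	c\int_B\delta^2 \ \le \ \int\zeta u''\delta
	\ \le \ \int|2\zeta'u'+\zeta''u|\,|\delta| \ \le \ Ch\int_{B'}\delta^2.
$$
Iterating over any fixed number of nested intervals shows that $\int_B\delta^2$ is negligible. So is $\sup_B|\delta|$, because $\delta$ is uniformly Lipschitz on $B$. Since $u'$ has a zero in $B$, the same holds for $\sup_B|u'|$.
\end{proof}

Call $r$ \emph{admissible} if every $s\in\Pi(r)$ satisfies $\max_i|s_i|\le n^{0.04}$ and $\|s+\psi'(r)\|^2\le n^{0.992}$.

\begin{Lemma}
\label{lem:Admissible}
Except with negligible probability, $r(b)$ is admissible for all $b\in\MM_n$.
\end{Lemma}

\begin{proof}[\bf Proof]
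Take a net of mesh $1/n$, with $O(n^p)$ points, in the set of unit vectors $(\gamma_*,d_*)\in(0,1]\times\R^p$. For each net point, $r_*:=\gamma_*\eps-Zd_*$ is an i.i.d.\ sample from the density
$$
	f_*(y) \ = \ e^{\psi_*(y)} \ = \ \int f(\gamma_*y-\|d_*\|t)\,\varphi(\|d_*\|y+\gamma_*t)\,dt,
$$
where $\varphi$ is the standard Gaussian density. By Pr\'ekopa's theorem $f_*(y)e^{\kappa y^2/2}$ is log-concave, and by H\"older's inequality $f_*(y)e^{y^2/(2\kappa)}$ is log-convex. So $f_*$ satisfies (D.2). Gaussian integration by parts gives $\|\Ex\,z_1\psi_*'(r_{*1})\|\ge\kappa\|d_*\|$.

Except with negligible probability, all entries of $\eps$ and $Z$ are bounded by $\log n$, the operator norm of $Z$ is at most $2n^{1/2}$, and each $r_*$ is very regular with respect to $f_*$. By Bernstein's inequality we may also assume that, at all net points,
\begin{align}
\label{eq:Net1}
	\|Z^\top\psi_*'(r_*)\| \ &\ge \ \kappa n\|d_*\|-n^{0.6},\\
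\label{eq:Net2}
	\|\psi_*'(r_*)-\psi'(r_*)\|^2 \ &\le \ n\,\Ex\bigl(\psi_*'(r_{*1})-\psi'(r_{*1})\bigr)^2+n^{0.6}.
\end{align}
For $b\in\MM_n$ put $r:=r(b)$ and $\gamma:=(1+\|b\|^2)^{-1/2}$, and take the net point closest to $\gamma(1,b)$. Then $\gamma r$ is regular with respect to $f_*$, and $\Pi(\gamma r)=\Pi(r)/\gamma$. By Lemma~\ref{lem:Regular}~(b), all $s\in\Pi(r)$ satisfy
$$
	\max_i|s_i|\le n^{0.04},\qquad \|s/\gamma+\psi_*'(r_*)\|=O(n^{0.495}).
$$
One of them has $Z^\top s=0$. So \eqref{eq:Net1} yields $\|d_*\|=O(n^{-0.005})$, and hence $1-\gamma=O(n^{-0.01})$. Since $\psi_*'(r_{*1})=\Ex(\psi'(\eps_1)\,|\,r_{*1})/\gamma_*$ and $\psi'$ is Lipschitz, the expectation in \eqref{eq:Net2} is $O(\|d_*\|^2)$. The triangle inequality now gives $\|s+\psi'(r)\|=O(n^{0.495})$.
\end{proof}

We turn to the Kac--Rice formula. Let $T=T(r,Z)$ be the squared norm of the projection of $\psi'(r)$ onto the column space of $Z$.

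\begin{Lemma}
\label{lem:KR}
For measurable $H\ge0$,
\begin{equation}
\label{eq:KR}
	\Ex\sum_{b\in\MM_n}H(r(b),Z)
	\ = \ \sum_\PP\int_{V_\PP}f^{\otimes n}(r)\int_{\Pi(r)}K_H(r,s)\,ds\,dr.
\end{equation}
Here $\PP$ runs over the partitions with $n-p$ blocks, $ds$ is $p$-dimensional volume, and with $U$ as in \eqref{eq:Change},
$$
	K_H(r,s):=(2\pi\|s\|^2)^{-p/2}\,
	\Ex\Bigl(H(r,Z)\det(U^\top Z)^2\!\int_{\R^p}\!\frac{f^{\otimes n}(r+Zb)}{f^{\otimes n}(r)}\,db
	\Bigm|Z^\top s=0\Bigr).
$$
Write $K$ for the kernel with $H\equiv1$. Uniformly in $\PP$, $r$ and $s\in\Pi(r)$:

\noindent\textbf{(a)} \ For regular $r$, \ $K(r,s)\ge(1-o(1))\,p!\,(ni_f)^{-p}$.

\noindent\textbf{(b)} \ For admissible $r$, \ $K(r,s)\le Cn^{-p}$, and $K_H(r,s)$ is negligible for $H=1\{T>n^{-0.006}\}$.
\end{Lemma}

\begin{proof}[\bf Proof]
Apply \eqref{eq:Change} and fix $r$. Up to null sets, the vertex is a local maximizer if and only if $Z^\top\bar s=-Z^\top Uy$ for some $y\in\Pi_0$. Condition on the part of $Z$ orthogonal to $\bar s$, and change the variable of integration from $Z^\top\bar s$ to $y$. This produces a second factor $|\det(U^\top Z)|$. With $s=\bar s+Uy$, the remaining Gaussian integral is the density of $Z^\top s$ at $0$ times the conditional expectation given $Z^\top s=0$. This proves \eqref{eq:KR}.

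Given $Z^\top s=0$, the columns of $Z$ are independent standard Gaussian vectors in $s^\perp$. With $e:=s+\psi'(r)$, Taylor's formula gives
\begin{equation}
\label{eq:LR}
	\log\frac{f^{\otimes n}(r+Zb)}{f^{\otimes n}(r)}
	\ = \ e^\top Zb+\frac12\sum_i\psi''(\tilde r_i)(Zb)_i^2,
	\qquad|\tilde r_i-r_i|\le|(Zb)_i|.
\end{equation}

For (a), take any sequence of regular $r$ and $s\in\Pi(r)$. By regularity and Lemma~\ref{lem:Regular}~(b), $\|e\|^2=o(n)$ and $\|s\|^2/n\to i_f$. Also $\|U^\top s\|=o(\|s\|)$, because $U$ has at most $2p$ nonzero rows. Hence $U^\top Z$ converges in law to a standard Gaussian matrix, whose squared determinant has mean $p!$. For $b=n^{-1/2}t$ with $t$ fixed, \eqref{eq:LR} tends to $-i_f\|t\|^2/2$ in probability, since $\psi''$ is bounded and continuous and $F_r\to F$. Fatou's lemma yields (a).

For (b), note that $n=s^\top r\le C\|s\|(\|s\|+n^{1/2})$, so $\|s\|^2\ge cn$. By \eqref{eq:LR} and $\psi''\le-\kappa$, the integral over $b$ is at most
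$$
	(2\pi/\kappa)^{p/2}\det(Z^\top Z)^{-1/2}e^{T/(2\kappa)}.
$$
Here $Z^\top Z$ is Wishart with $n-1$ degrees of freedom, so $\Ex\det(Z^\top Z)^{-2}=O(n^{-2p})$. Moreover $T\le\|e\|^2X$, where $X\sim\mathrm{Beta}(p/2,(n-1-p)/2)$. The product of $X$ and an independent $\chi^2_{n-1}$ variable is $\chi^2_p$. So Jensen's inequality gives
$$
	\Ex\exp(n^{0.007}T) \ \le \ \bigl(1-2n^{0.999}/(n-1)\bigr)^{-p/2} \ = \ O(1).
$$
Both claims in (b) follow from H\"older's and Markov's inequalities.
\end{proof}

If exactly two components of $r$ equal $y$, and their ranks are $k$ and $k+1$, we write
$$
	g_r(y) \ := \ a_{k+1}(r)-a_k(r) \ = \ n(2J_k-J_{k-1}-J_{k+1}).
$$

\begin{proof}[\bf Proof of Theorem~\ref{thm:Count} (a)]
In \eqref{eq:KR} we keep only regular $r$, and only the $n!/((n-2p)!\,2^pp!)$ partitions consisting of $p$ pairs and $n-2p$ singletons. Let $y_1,\ldots,y_p$ be the values on the pairs. Then $\Pi(r)$ is a box with sides $2^{1/2}g_r(y_j)$, and $dr$ is $2^{p/2}$ times Lebesgue measure for the $n-p$ different values. Put $\xi:=(\eps_{p+1},\ldots,\eps_n)$. Lemma~\ref{lem:KR}~(a) and exchangeability give
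\begin{equation}
\label{eq:Sum}
	\Ex N_n \ \ge \ \frac{1-o(1)}{i_f^{\,p}}\,
	\Ex\sum_y1\{(y,\xi)\text{ regular}\}\prod_{j=1}^pf(y_j)\,g_{(y,\xi)}(y_j),
\end{equation}
where $y$ runs over the ordered $p$-tuples of distinct components of $\xi$.

Fix disjoint compact intervals $B_1,\ldots,B_p$ of positive length. Put $B:=B_1\times\cdots\times B_p$, $m_j:=-\int_{B_j}\psi''$ and $\mu_j:=m_j/F(B_j)$. Let $\Omega_n$ be the event that $(y,\xi)$ is regular for all $y\in B$. We claim that
\begin{equation}
\label{eq:Claim}
	\liminf\,\Ex\Bigl(1_{\Omega_n}\sum_{y\in B}\prod_jg_{(y,\xi)}(y_j)\Bigr) \ \ge \ \prod_j2m_j,
\end{equation}
the sum again running over tuples of components of $\xi$. Granting this, take a finite family of short disjoint intervals which nearly fill a large interval, and sum over all $p$-tuples of distinct members. Riemann approximation in \eqref{eq:Sum} then gives
$$
	\liminf\,\Ex N_n \ \ge \ i_f^{-p}\Bigl(-2\int\psi''f\Bigr)^p \ = \ 2^p.
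$$
We prove \eqref{eq:Claim} in three steps. The estimates in the first two are uniform on $\Omega_n$.

\emph{Step 1: one moving point.} Fix $y^0\in B$. For $t\in B_j$, let $r^j(t)$ be the vector $(y^0,\xi)$ with $y^0_j$ replaced by $t$. Let $\sigma(t)$ be the score of this component. By Lemma~\ref{lem:Convex}, between the components of $\xi$ the function $\sigma=-\frac d{dt}\Lambda(r^j(t))$ is continuous and nonincreasing. At a component $t$ of $\xi$, it jumps up by $g_{r^j(t)}(t)$. Lemmas~\ref{lem:Curvature} and~\ref{lem:Regular}~(a) give, for almost all $t$ and with $w:=w_{r^j(t)}(t)$,
$$
	-\sigma'(t) \ \ge \ nw\bigl(\hat f_{r^j(t)}(t)-w\bigr) \ = \ (1-O(h))\,nf(t)\,w.
$$
By Lemma~\ref{lem:Regular}~(a), the net increase of $\sigma$ over $B_j$ is $m_j+O(h)$. The jumps have to supply this increase and also make up for the decrease between them. Therefore
\begin{equation}
\label{eq:One}
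	\sum_{t\in\xi\cap B_j}g_{r^j(t)}(t)
	\ \ge \ (1-o(1))\int_{B_j}f(t)\bigl(\mu_j+nw_{r^j(t)}(t)\bigr)\,dt.
\end{equation}

\emph{Step 2: decoupling.} For $y\in B$, the vectors $(y,\xi)$ and $r^j(y_j)$ have the same empirical distribution function on a fixed neighborhood of $B_j$. By Lemma~\ref{lem:Local}, their fitted log-densities and distribution functions differ negligibly on a smaller neighborhood. The fitted densities are uniformly Lipschitz and bounded away from zero there. So the corresponding values $J_k$ differ negligibly, and so do the two values of $g(y_j)$ when $y_j$ is a component of $\xi$.

The two values of $w(y_j)$ are bounded. By (F.1), they differ by at most a negligible number divided by the distance from $y_j$ to the components of $\xi$. They thus differ negligibly outside a set of $y$ with negligible volume. Multiplying the inequalities \eqref{eq:One} over $j$, we obtain
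$$
	\sum_{y\in B}\prod_jg_{(y,\xi)}(y_j)
	\ \ge \ (1-o(1))\int_B\prod_jf(y_j)\bigl(\mu_j+nw_{(y,\xi)}(y_j)\bigr)\,dy-o(1).
$$

\emph{Step 3: averaging.} In the last integral we may regard $y$ as $(\eps_1,\ldots,\eps_p)$. Let $\Omega_n'\subset\Omega_n$ be the event that $\eps$ is very regular. It is invariant under permutations, and the $B_j$ are disjoint. So the expectation of the integral over $\Omega_n$ is at least
\begin{multline*}
	\Ex\Bigl(1_{\Omega_n'}\prod_j1\{\eps_j\in B_j\}\bigl(\mu_j+nw_\eps(\eps_j)\bigr)\Bigr)\\
	= \ \frac{n^p(n-p)!}{n!}\,
	\Ex\Bigl(1_{\Omega_n'}\prod_j\bigl(\mu_jF_\eps(B_j)+\nu_\eps(B_j)\bigr)\Bigr).
\end{multline*}
On $\Omega_n'$, both $\mu_jF_\eps(B_j)$ and $\nu_\eps(B_j)$ tend uniformly to $m_j$. This proves \eqref{eq:Claim}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Count} (b)]
Let $r=r^y:=(y,y,\eps_3,\ldots,\eps_n)$. By Lemmas~\ref{lem:Admissible} and~\ref{lem:KR}~(b),
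\begin{equation}
\label{eq:Upper}
	\Ex N_n \ \le \ o(1)+Cn\int f(y)^2\,\Ex\bigl(g_r(y)1\{r\text{ admissible}\}\bigr)\,dy.
\end{equation}
For admissible $r$ we have $g_r\le2n^{0.04}$. So the set $\{f<n^{-0.6}\}$ contributes $O(n^{1-1.2+0.04})=o(1)$, and events of negligible probability may be discarded.

Fix $y$ with $f(y)\ge n^{-0.6}$ and suppose that $\eps$ is very regular. Then the ranks $k,k+1$ of the tie are far from $1$ and $n$. By (F.2), a kink of $J_r$ in $((k-1)/n,(k+1)/n)$ can only come from a knot at $y$. Hence $g_r(y)\le w_r(y)$. We bound $w_r(y)$ by rearranging the sample so that the tie disappears while the knot mass stays nearby.

\emph{Step 1: choice of a scale.} Measure positions from $y$ in units of $1/(nf(y))$. Within $2n^{0.01}$ units, $f/f(y)=1+O(n^{-0.38})$. Call $R$ \emph{good} if, for each of the intervals $[-2R,-R)$, $[-R,R]$ and $(R,2R]$, the number of points $\eps_3,\ldots,\eps_n$ in it differs from its length by at most $R^{3/4}$. For $R\le n^{0.01}$, this fails with probability at most $C\exp(-cR^{1/2})$.

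Put $R_j:=R_0^{3^j}$ for a large constant $R_0$. Let $E_j$ be the event that $j\ge0$ is the first index for which $R_{j+1}$ and $R_{j+2}$ are both good. Except with negligible probability, some $E_j$ with $R_{j+2}\le n^{0.01}$ occurs. Fix such a $j$, and put $R:=R_j$, $W:=[-R^3,R^3]$ and $S:=R^9$.

\emph{Step 2: rearrangement.} On $E_j$, replace all points of $r$ in $W$, including the tied pair, by independent draws from $f$ conditioned on $W$. Call the result $r^\circ$. The sum of the points increases by some $\Sigma$ with $|\Sigma|\le CR^6$. Next move the leftmost point in $[-2S,-S)$ to the right by $S/4$, and the rightmost point in $(S,2S]$ to the left by $S/4+\Sigma$. The resulting vector $\tilde r$ is regular, and it has the same sum, minimum and maximum as $r$. For large $R_0$, the function
$$
	\tau(t) \ := \ \sum_i(t-r_i)^+-\sum_i(t-\tilde r_i)^+
$$
vanishes outside $[-2S,2S]$ and satisfies $0\le\tau\le S/2$ and $\tau(0)\ge S/8$. Optimality of the two estimators gives
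$$
	\sum_i\bigl(\hat\phi_r(\tilde r_i)-\hat\phi_r(r_i)\bigr)
	\ \le \ \sum_i\bigl(\hat\phi_{\tilde r}(\tilde r_i)-\hat\phi_{\tilde r}(r_i)\bigr).
$$
After two integrations by parts this reads $\int\tau\,d\nu_r\le\int\tau\,d\nu_{\tilde r}$. Consequently,
$$
	w_r(y) \ \le \ 4\Psi(\tilde r),\qquad
	\Psi(x):=1\{x\text{ regular}\}\,\nu_x([-2S,2S]).
$$

\emph{Step 3: the law of $\tilde r$.} We now drop the requirement that $\eps$ be very regular and show that
\begin{equation}
\label{eq:Law}
	\Ex\bigl(1_{E_j}\Psi(\tilde r)\bigr) \ \le \ CS^2\exp(-cR^{1/2})\,\Ex\Psi(\eps).
\end{equation}
First condition on the indices of the points in $W$ and on their old and new values. This fixes $\Sigma$. The final move is then a piecewise translation of the other coordinates, which stay outside $W$. On $E_j$ it is at most $CS^2$-to-one, and it changes their joint density by a bounded factor. At the cost of a factor $CS^2$, we may therefore replace $\tilde r$ by $r^\circ$, retaining from $E_j$ only two conditions. One is that $W$ contains $2R^3+O(R^{9/4})$ points. The other, for $j\ge1$, is that $R$ was not good for the old values.

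Given the indices, the latter event is independent of $r^\circ$. Its probability is at most $C\exp(-cR^{1/2})$, because the three relevant counts are binomial with means within $O(R^{1/4})$ of the interval lengths. For $j=0$ this factor is absorbed into $C$.

Finally, $r^\circ$ is distributed as $\eps$ given $\eps_1,\eps_2\in W$. For symmetric functions, this conditioning amounts to the weight $m(m-1)/(n(n-1)F(W)^2)$, where $m$ is the number of points in $W$. The weight is bounded when $m=O(R^3)$. This proves \eqref{eq:Law}.

\emph{Step 4: summation.} In the original units, $\Psi$ involves the interval with end points $y\pm2S/(nf(y))$. By Fubini's theorem, for regular $\eps$,
$$
	n\int_{\{f\ge n^{-0.6}\}}f(y)^2\,\Psi(\eps)\,dy
	\ \le \ CS\int_{\{f\ge n^{-0.6}/2\}}f\,d\nu_\eps.
$$
The part of the last integral over $A_n$ is $i_f+o(1)$, by Lemma~\ref{lem:Regular}~(a) and integration by parts. The other knots involved correspond by (F.2) to kinks of $J_\eps$ in $(1/n,1-1/n)$. Their total mass is at most $a_n(\eps)-a_1(\eps)\le2n^{0.04}$, so they contribute $O(n^{-0.05})$. Hence the right hand side of \eqref{eq:Upper} is at most
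$$
	o(1)+C\sum_{j\ge0}R_j^{27}\exp(-cR_j^{1/2}),
$$
which is bounded.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Hessian}]
By Lemma~\ref{lem:Convex} and Alexandrov's theorem, almost surely $\Lambda$ has a second order expansion at $\eps$ with a positive semidefinite Hessian $\mathcal H$. Then $\nabla^2\ell_n(0)=Z^\top\mathcal HZ$.

Let $\eps$ be regular and fix a compact interval $B$. Let $\mathcal H_B$ be the principal submatrix of $\mathcal H$ belonging to the knots in $B$. By Lemma~\ref{lem:Curvature}, $n^{-1}\mathcal H_B\succeq\Delta-E$, where $\Delta$ is diagonal with entries $w_k\hat f_\eps(\eps_k)$, and $E\succeq0$ has trace at most $\sum_kw_k^2$. By Lemma~\ref{lem:Regular}~(a), the entries of $\Delta$ and the trace of $E$ are $O(h)$, while $\mathrm{trace}(\Delta)\to-\int_B\psi''f$.

Eigenvalue interlacing provides an orthogonal matrix $Q$, depending only on $\eps$, with $\mathcal H\succeq Q^\top(\mathcal H_B\oplus0)Q$. Given $\eps$, the matrix $QZ$ is standard Gaussian. Thus $n^{-1}Z^\top\mathcal HZ\succeq X^\top(\Delta-E)X$ for a standard Gaussian matrix $X$. By the inequalities of Chebyshev and Markov, this lower bound tends in probability to $(-\int_B\psi''f)I_p$. Now let $B$ increase to $\R$.
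\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Location}]
Apply \eqref{eq:KR} with $H=1\{r\text{ admissible},\,T>n^{-0.006}\}$. There are at most $n^{2p}$ partitions, $\int_{V_\PP}f^{\otimes n}\le C$, and for admissible $r$ the volume of $\Pi(r)$ is $O(n^{0.04p})$. By Lemmas~\ref{lem:KR}~(b) and~\ref{lem:Admissible}, except with negligible probability $T(r(b),Z)\le n^{-0.006}$ for all $b\in\MM_n$.

The oracle log-likelihood has gradient $-Z^\top\psi'(r(b))$ at $b$ and gradient zero at $\tilde\beta_n$. Since $\psi''\le-\kappa$,
$$
	\kappa\|Z(b-\tilde\beta_n)\|^2 \ \le \ \psi'(r(b))^\top Z(b-\tilde\beta_n)
	\ \le \ T^{1/2}\|Z(b-\tilde\beta_n)\|.
$$
The assertion follows because $n^{-1}Z^\top Z\to_pI_p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asgari et al.(2025)]{AMS2025}
Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

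\bibitem[D\"umbgen and Rufibach(2009)]{DR2009}
D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \emph{Bernoulli} \textbf{15}, 40--68.

\bibitem[D\"umbgen et al.(2011)]{DSS2011}
D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann.\ Statist.} \textbf{39}, 702--730.

\bibitem[D\"umbgen et al.(2013)]{DSS2013}
D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2013). Stochastic search for semiparametric linear regression models. \emph{IMS Collections} \textbf{9}, 78--90. arXiv:1106.3520.

\bibitem[Feng et al.(2024)]{FKXS2024}
Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

\bibitem[Jaeckel(1972)]{Jaeckel1972}
Jaeckel, L.A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann.\ Math.\ Statist.} \textbf{43}, 1449--1458.

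\bibitem[Koenker and Mizera(2010)]{KM2010}
Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. \emph{Ann.\ Statist.} \textbf{38}, 2998--3027.

\bibitem[Maillard et al.(2020)]{MBB2020}
Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proc.\ Mach.\ Learn.\ Res.} \textbf{107}, 287--327.

\bibitem[Mei et al.(2018)]{Mei2018}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann.\ Statist.} \textbf{46}, 2747--2774.

\bibitem[Montanari and Saeed(2026)]{MS2026}
Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

\bibitem[Murphy and van der Vaart(1999)]{MV1999}
Murphy, S.A. and van der Vaart, A.W. (1999). Observed information in semi-parametric models. \emph{Bernoulli} \textbf{5}, 381--412.

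\bibitem[Parzen(1979)]{Parzen1979}
Parzen, E. (1979). Nonparametric statistical data modeling. \emph{J.\ Amer.\ Statist.\ Assoc.} \textbf{74}, 105--121.

\bibitem[Reeds(1985)]{Reeds1985}
Reeds, J.A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. \emph{Ann.\ Statist.} \textbf{13}, 775--784.

\end{thebibliography}

\end{document}
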